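# An Anchored Dantzig Selector for Temporal Difference Learning without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dantzig-LSTD approximately solves the LSTD system $A\theta=b$ from $n$ transitions when the number $p$ of features is large. Its known guarantee is a sup-norm residual of order $\|\theta^*\|_1\sqrt{\ln p/n}$ for an oracle regularizer, which is informative only if the solution $\theta^*$ has a small $\ell_1$-norm. We give a variant, again a linear program, that needs no oracle and always attains this rate. On-policy, its residual is of order $\sqrt{\ln p/((1-\gamma)n)}$, whatever the norm of $\theta^*$ and the conditioning of the features. No choice of regularizer gives Dantzig-LSTD this rate. We also prove matching lower bounds: the optimal exponent of $\|\theta^*\|_1$ is $0$, $1/2$ or $1$, according to whether a distribution shift coefficient is below, at or above one.

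## 1. Introduction

Evaluating a policy from sampled transitions is a basic step of reinforcement learning. With a linear approximation of the value function, LSTD (Bradtke & Barto, 1996) reduces this task to a linear system $A\theta=b$ whose coefficients must be estimated. When features outnumber samples, the estimated system has to be regularized.

Geist, Scherrer, Lazaric and Ghavamzadeh (2012) used the Dantzig Selector for this purpose. The main theorem for their algorithm, D-LSTD, bounds $\|A\theta-b\|_\infty$ with a logarithmic dependence on $p$, for any sampling distribution. The bound is, however, proportional to $\|\theta^*\|_1$. This norm can be of order $\sqrt p$ even for orthonormal features and a bounded value function, and it can be arbitrarily large for correlated features.

This paper determines when that factor is needed. We introduce Anchored D-LSTD (AD-LSTD, Sec. 3), which measures the uncertainty of the empirical system relative to a few preliminary estimates. In its guarantee (Theorem 1), the leading term involves the size of the temporal difference (TD) error in place of $\|\theta^*\|_1$. On-policy, and under moderate distribution shift, the norm disappears altogether (Corollary 2). Prop. 3 shows that a change of algorithm is necessary. Sec. 4 treats the value function and the regularizer, and Sec. 5 gives the lower bounds.

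## 2. LSTD and Related Work

Consider a finite Markov reward process (MRP) with transition matrix $P$, reward $r$, discount factor $\gamma\in[0,1)$ and value function $V$. We observe $n$ i.i.d. transitions $(s_i,r(s_i),s_i')$, with $s_i\sim\mu$ and $s_i'\sim P(\cdot|s_i)$. The problem is *on-policy* if $\mu P=\mu$. Given features $\phi(s)\in\mathbb R^p$, we write $\hat V_\theta(s)=\phi(s)^\top\theta$. After rescaling, we may assume $|r(s)|\le1$ and $\|\phi(s)\|_\infty\le1$.

### 2.1. LSTD

Let $A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$ and $b=\mathbb E[\phi(s)r(s)]$, with empirical versions $\tilde A$ and $\tilde b$. We write $\theta^*$ for a solution of $A\theta=b$. The TD error $d(\theta)=r(s)+\gamma\hat V_\theta(s')-\hat V_\theta(s)$ satisfies $\mathbb E[d(\theta)\phi(s)]=b-A\theta$. Its value on the $i$-th transition is $d_i(\theta)$. Define
$$\mathcal E(\theta)=\|A\theta-b\|_\infty,\qquad \sigma(\theta)^2=\mathbb E[d(\theta)^2],$$
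so that $\mathcal E(\theta)\le\sigma(\theta)\le1+2\|\theta\|_1$.

Two coefficients describe the sampling distribution. Let $\rho\ge0$ and $\kappa\ge1$ be the smallest numbers ($+\infty$ if there is none) such that, for all $\theta$,
$$\gamma^2\,\mathbb E[\hat V_\theta(s')^2]\le\rho\,\mathbb E[\hat V_\theta(s)^2],\qquad \mathbb E[(\hat V_\theta(s)-\gamma\hat V_\theta(s'))^2]\le2\kappa\,\theta^\top A\theta .$$
Expanding the square gives
$$2\theta^\top A\theta=\mathbb E[(\hat V_\theta(s)-\gamma\hat V_\theta(s'))^2]+\mathbb E[\hat V_\theta(s)^2]-\gamma^2\mathbb E[\hat V_\theta(s')^2].\tag{1}$$
Thus $\kappa=1$ exactly when $\rho\le1$. We have $\rho\le\gamma^2c$ whenever $\mu P\le c\mu$, so $\rho\le\gamma^2$ on-policy. More generally, $\kappa$ is finite whenever $A+A^\top$ is positive definite. The on-policy form of Eq. 1 is well known (see Liu & Olshevsky, 2021), and $\rho<1$ is the low distribution shift condition used by Wang et al. (2021).

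### 2.2. Related Work

The D-LSTD estimate $\theta_{d,\lambda}$ minimizes $\|\theta\|_1$ subject to $\|\tilde A\theta-\tilde b\|_\infty\le\lambda$. Theorem 1 of Geist et al. (2012) states that, for invertible $A$ and with probability at least $1-\delta$,
$$\inf_\lambda\mathcal E(\theta_{d,\lambda})\le2\big((1+\gamma)\|\theta^*\|_1+1\big)\sqrt{\tfrac4n\ln\tfrac{8p}\delta}.\tag{2}$$

The closest other work is that of Pires & Szepesvári (2012). They treat weighted Euclidean residuals without an oracle, by adding a bound on the estimation error to the empirical residual. Their bounds still multiply $n^{-1/2}$ by a norm of the parameter. Related self-tuned programs are due to Rosenbaum & Tsybakov (2010) and Gautier & Tsybakov (2011).

Sparsity or a small $\ell_1$-norm also underlies the analyses of LASSO-TD (Ghavamzadeh et al., 2011), of modified Dantzig Selectors (Liu et al., 2016), of regularized moment estimators (Belloni et al., 2018) and of sparse off-policy evaluation (Hao et al., 2021; Zhao et al., 2026).

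In Euclidean geometry, averaging is known to move the initial error into lower-order terms (Polyak & Juditsky, 1992). Foster et al. (2019) showed that the sample complexity of making a convex gradient small depends only polylogarithmically on the distance to the solution. Recent analyses of averaged TD (Samsonov et al., 2024; Kobeissi & Berthier, 2026; Lee & Orabona, 2026) are also Euclidean. They depend on $\|\phi\|_2$, which can be $\sqrt p$ here. For $\gamma=0$, online calibration methods (Gupta et al., 2022) meet many moment conditions without sparsity, but their predictors leave the span of the features and so give no vector $\theta$.

Our preliminary estimates come from the mirror-descent TD recursion of Mahadevan & Liu (2012), which uses the link function studied by Gentile (2003). The proof borrows three further ideas:

- bounding accumulated violations through a potential (Blackwell, 1956);
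- measuring the noise of mirror descent at the solution (Juditsky et al., 2023);
- bounding unprojected iterates by induction (as in Gorbunov et al., 2020).

To our knowledge, the rates in the first two rows of Tab. 1, the lower bounds and Prop. 3 are new.

| Shift | Bound (2) | AD-LSTD | Lower bound |
|---|---|---|---|
| $\rho<1$ (includes on-policy) | $B$ | $\min\{B,\frac1{1-\rho}\}^{1/2}$ | matching |
| $\rho=1$ | $B$ | $B^{1/2}$ | matching |
| fixed $\rho>1$ | $B$ | $B$ | matching |

*Table 1. Order of the worst-case residual over $\|\theta^*\|_1\le B$, in units of $\sqrt{\ln p/n}$. Sec. 5 gives the parameter ranges.*

## 3. Anchored Dantzig-LSTD

Fix $\delta\in(0,1)$, write $n=2m$, and set
$$q=\ln(150p^2/\delta)\ge5,\qquad \ell=\sqrt{q/m},\qquad N=\lceil\log_2n\rceil .$$
We assume $2q\le n\le2^p$, so that $\ell\le1$ and $N\le p$. Other sample sizes are discussed at the end of Sec. 3.1.

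**Anchors.** Let $\Psi(z)=\frac12\|z\|_q^2$. For a step size $\alpha$, run the following recursion on the first $m$ transitions:
$$z_1=0,\qquad \theta_t=\nabla\Psi(z_t),\qquad z_{t+1}=z_t+\alpha\,d_t(\theta_t)\phi(s_t).\tag{3}$$
For $1\le k\le N$, the anchor $\bar\theta_k$ is the average $\frac1m\sum_{t\le m}\theta_t$ obtained with $\alpha_k=2^{1-k}/(1000q)$. We also set $\bar\theta_0=0$. Computing all anchors takes $O(np\log n)$ operations.

**The program.** Compute $\tilde A$, $\tilde b$ and $\tilde\sigma_k^2=\frac1m\sum_{i>m}d_i(\bar\theta_k)^2$ on the last $m$ transitions. Put $M_k=1+2\|\bar\theta_k\|_1$ and $w_k=2\tilde\sigma_k\ell+10M_k\ell^2$. With $c$ ranging over probability vectors on $\{0,\dots,N\}$, define
$$\operatorname{pen}(\theta)=\min_c\Big\{3\ell\,\Big\|\theta-\sum_kc_k\bar\theta_k\Big\|_1+\sum_kc_kw_k\Big\},\qquad U(\theta)=\|\tilde A\theta-\tilde b\|_\infty+\operatorname{pen}(\theta).$$
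AD-LSTD solves
$$\theta_{a,\lambda}\in\operatorname{argmin}_\theta\|\theta\|_1\quad\text{subject to}\quad U(\theta)\le\lambda .$$
The default regularizer is the smallest feasible one, $\hat\lambda=\min_\theta U(\theta)$, and the default output is $\hat\theta=\theta_{a,\hat\lambda}$. Both minimizations are linear programs. The algorithm does not use $\rho$, $\kappa$ or $\theta^*$.

### 3.1. A Finite Sample Analysis

The main result holds for every sampling distribution and does not require $A$ to be invertible. We have not optimized the constant.

**Theorem 1.** *Let $C=25000$. For $u\in\mathbb R^p$, define*
$$\varepsilon(u)=\mathcal E(u)+\sigma(u)\,\ell+(1+\|u\|_1)\min\{\ell,\kappa\ell^2\}.$$
*For each $u$, with probability at least $1-\delta$:*

*(a) $\mathcal E(\theta_{a,\lambda})\le\lambda$ for all $\lambda\ge\hat\lambda$;*

*(b) $\hat\lambda\le C\varepsilon(u)$, and hence $\|A\hat\theta-b\|_\infty\le C\varepsilon(u)$;*

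*(c) $\|\theta_{a,\lambda}\|_1\le8(1+\|u\|_1)$ for all $\lambda\ge C\varepsilon(u)$.*

*Proof.* We use a standard martingale bound. Let $(X_t)$ be bounded and adapted, let $\mathbb E_t$ be the expectation given the past of $X_t$, and let $\eta>0$ satisfy $\eta X_t\le1$. With probability at least $1-e^{-q}$, for all $t$,
$$\sum_{i\le t}X_i\le\sum_{i\le t}\big(\mathbb E_iX_i+\eta\,\mathbb E_iX_i^2\big)+\frac q\eta.\tag{4}$$
This follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales.

*Step 1: $U$ bounds the true residual.* Condition on the first half of the data, and let $Z(\theta)=(\tilde A-A)\theta-(\tilde b-b)$. By Hoeffding's inequality, every entry of $\tilde A-A$ is at most $3\ell$ in absolute value, except with probability $2p^2e^{-q}$.

Next we use Theorem 4 of Maurer & Pontil (2009). For $m$ i.i.d. variables in $[-M,M]$ with unbiased sample variance $\hat v$, it states that the sample mean is within
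$$\sqrt{2\hat vq/m}+\frac{14Mq}{3(m-1)}$$
of the true mean, except with probability $4e^{-q}$. Apply this to each coordinate of $d_i(\bar\theta_k)\phi(s_i)$, for which $M=M_k$ and $\hat v\le2\tilde\sigma_k^2$. We obtain $\|Z(\bar\theta_k)\|_\infty\le w_k$ for all $k$.

For any probability vector $c$,
$$Z(\theta)=\sum_kc_kZ(\bar\theta_k)+(\tilde A-A)\Big(\theta-\sum_kc_k\bar\theta_k\Big).$$
Hence $\|Z(\theta)\|_\infty\le\operatorname{pen}(\theta)$, and therefore
$$\mathcal E(\theta)\le U(\theta)\le\mathcal E(\theta)+2\operatorname{pen}(\theta)\qquad\text{for all }\theta.\tag{5}$$
This proves (a). Moreover, Eq. 4 with $X_i=d_i(\bar\theta_k)^2$ and $\eta=M_k^{-2}$ gives $\tilde\sigma_k^2\le2\sigma(\bar\theta_k)^2+M_k^2\ell^2$. So, for all $k$,
$$\operatorname{pen}(\bar\theta_k)\le w_k\le3\sigma(\bar\theta_k)\ell+12M_k\ell^2.\tag{6}$$

*Step 2: choice of a candidate.* Write $G=1+\|u\|_1$ and $\varepsilon=\varepsilon(u)$. For (b) and (c), it suffices to find $\theta$ with $U(\theta)\le C\varepsilon$ and $\|\theta\|_1\le8G$.

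If $\kappa\ell\ge1$, take $\theta=u$. The anchor $\bar\theta_0$ has $w_0\le12\ell$, so Eq. 5 gives $U(u)\le\mathcal E(u)+24G\ell\le24\varepsilon$.

From now on, let $\kappa\ell<1$. Then $\kappa G\ell^2\le\varepsilon\le5G$, so $G/(1000m\varepsilon)$ lies in $[\alpha_N,\alpha_1]$. There is thus a deterministic index $k$ for which $\alpha=\alpha_k$ satisfies
$$1000\,\varepsilon\le\frac G{\alpha m}\le2000\,\varepsilon.\tag{7}$$
Applying the left inequality to each of the three terms of $\varepsilon$ gives
$$\alpha m\,\mathcal E(u)\le10^{-3}G,\qquad \alpha^2mq\,\sigma(u)^2\le10^{-6}G^2,\qquad \alpha\kappa q\le10^{-3}.\tag{8}$$
We show that this anchor $\bar\theta_k$ is a suitable candidate.

*Step 3: the iterates stay bounded.* For $q\ge2$, the function $\Psi$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$ (see Gentile, 2003). Hölder's inequality gives $\|\nabla\Psi(z)\|_1\le p^{1/q}\|z\|_q$. Since $p^{1/q}\le\sqrt e$, we have
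$$\Psi(z+g)\le\Psi(z)+g^\top\nabla\Psi(z)+2q\|g\|_\infty^2,\qquad \|\nabla\Psi(z)\|_1\le2\|z\|_q .$$
The potential $W(z)=\Psi(z)-z^\top u+G^2$ satisfies $W(z)\ge\frac14\|z\|_q^2$ and $W(0)=G^2$. Writing $d_t$ for $d_t(\theta_t)$, we get
$$W(z_{t+1})-W(z_t)\le Y_t:=\alpha d_t\,\phi(s_t)^\top(\theta_t-u)+2q\alpha^2d_t^2 .$$
Let $Q_t=(\theta_t-u)^\top A(\theta_t-u)$ and $D_t=\mathbb E_td_t^2=\sigma(\theta_t)^2$. By the definition of $\kappa$, we have $Q_t\ge0$ and
$$D_t\le2\sigma(u)^2+4\kappa Q_t.\tag{9}$$

Let $I_t$ be the indicator that $\|z_i\|_q\le4G$ for all $i\le t$. It is determined before the $t$-th transition. When $I_t=1$, we have $\|\theta_t\|_1\le8G$, $\|\theta_t-u\|_1\le9G$ and $|d_t|\le17G$. Consequently,
$$|Y_t|\le10\alpha G|d_t|\le170\alpha G^2,\qquad \mathbb E_tY_t\le9\alpha G\,\mathcal E(u)-\alpha Q_t+2q\alpha^2D_t .$$
Take $\eta=q/G^2$, so that $\eta I_tY_t\le1$. When $I_t=1$, Eqs. 8 and 9 give
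$$\begin{aligned}\mathbb E_tY_t+\eta\,\mathbb E_tY_t^2&\le9\alpha G\,\mathcal E(u)-\alpha Q_t+102q\alpha^2D_t\\&\le9\alpha G\,\mathcal E(u)+204q\alpha^2\sigma(u)^2-\tfrac\alpha2Q_t\;\le\;\frac{G^2}m-\frac\alpha2Q_t .\end{aligned}$$
Apply Eq. 4 to $X_t=I_tY_t$. On the resulting event, every $t\le m$ with $I_t=1$ satisfies
$$\tfrac14\|z_{t+1}\|_q^2+\tfrac\alpha2\sum_{i\le t}Q_i\le3G^2 ,$$
which forces $I_{t+1}=1$. Since $I_1=1$, induction gives $I_{m+1}=1$ and $\sum_{t\le m}Q_t\le6G^2/\alpha$. By Eqs. 8 and 9,
$$\sum_{t\le m}D_t\le2m\sigma(u)^2+\frac{24\kappa G^2}\alpha\le\frac{G^2}{\alpha^2q}.\tag{10}$$
Convexity of $\|\cdot\|_1$ and of $\sigma(\cdot)^2$ now yields $\|\bar\theta_k\|_1\le8G$ and $\sigma(\bar\theta_k)\ell\le G/(\alpha m)$.

*Step 4: the anchor has a small residual.* By Eq. 3 and linearity,
$$\sum_{t\le m}d_t\phi(s_t)=\frac{z_{m+1}}\alpha,\qquad \sum_{t\le m}\mathbb E_t[d_t\phi(s_t)]=m\,(b-A\bar\theta_k).$$
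For each coordinate $j$, apply Eq. 4 to $X_t=\pm I_td_t\phi_j(s_t)$ with $\eta=\alpha q/G$. This is allowed because $17\alpha q\le1$. By Eq. 10, the two sums above differ by at most $2G/\alpha$ in sup-norm. As $\|z_{m+1}\|_\infty\le4G$, we get $\mathcal E(\bar\theta_k)\le6G/(\alpha m)$.

Finally, Eqs. 5–7, together with $M_k\le17G$ and $G\ell^2\le\varepsilon$, give
$$U(\bar\theta_k)\le\frac{12G}{\alpha m}+408\,G\ell^2\le C\varepsilon .$$
The total failure probability is at most $\big(2p^2+(4p+1)(N+1)+2p+1\big)e^{-q}\le\delta$. □

Taking $u=\theta^*$, the theorem reads
$$\|A\hat\theta-b\|_\infty\le O\left(\sigma(\theta^*)\sqrt{\frac{\ln(p/\delta)}n}+(1+\|\theta^*\|_1)\min\left\{\sqrt{\frac{\ln(p/\delta)}n},\ \frac{\kappa\ln(p/\delta)}n\right\}\right).$$
Up to the constant, this is never larger than bound (2). When $\kappa$ is bounded, $\|\theta^*\|_1$ enters only at the rate $1/n$. A better choice of $u$ removes this last dependence when $\rho<1$.

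**Corollary 2.** *Assume $\rho\le1$, and let $H=\min\{\frac1{1-\rho},\,1+\|\theta^*\|_1\}$. With probability at least $1-\delta$,*
$$\|A\hat\theta-b\|_\infty\le\hat\lambda\le7C\sqrt H\,\ell ,$$
*and every $\lambda\ge7C\sqrt H\ell$ gives $\mathcal E(\theta_{a,\lambda})\le\lambda$ and $\|\theta_{a,\lambda}\|_1\le8(1+\|\theta^*\|_1)$. In particular, for every on-policy problem,*
$$\|A\hat\theta-b\|_\infty\le O\left(\sqrt{\frac{\ln(p/\delta)}{(1-\gamma)\,n}}\right).$$

*Proof.* Let $K=\sqrt H/\ell\ge1$. We first find $u$ such that
$$\|u\|_1\le\min\{K,\|\theta^*\|_1\},\qquad K\,\mathcal E(u)+u^\top Au\le b^\top u.\tag{11}$$
If $\|\theta^*\|_1\le K$, take $u=\theta^*$. Otherwise, let $\Pi_K$ be the Euclidean projection onto the $\ell_1$-ball of radius $K$. By Brouwer's theorem, the map $u\mapsto\Pi_K(u+b-Au)$ has a fixed point $u$ in this ball. It satisfies $(b-Au)^\top(v-u)\le0$ for all $v$ in the ball. Maximizing over $v$ gives Eq. 11.

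We have $u^\top Au\ge0$ by Eq. 1, and $b^\top u\le\|u\|_1\le\|\theta^*\|_1$. If $\rho<1$, the Cauchy–Schwarz inequality and Eqs. 1 and 11 also give
$$(b^\top u)^2\le\mathbb E[\hat V_u(s)^2]\le\frac{2u^\top Au}{1-\rho}\le\frac{2b^\top u}{1-\rho}.$$
Hence $b^\top u\le2H$. It follows that
$$\mathcal E(u)\le2\sqrt H\ell,\qquad \sigma(u)\le1+\sqrt{2u^\top Au}\le3\sqrt H,\qquad (1+\|u\|_1)\ell^2\le2\sqrt H\ell .$$
Since $\kappa=1$, we get $\varepsilon(u)\le7\sqrt H\ell$, and Theorem 1 applies. □

The restriction on $n$ costs little. If $n<2q$, then $\theta=0$ already has residual at most $\ell$. If $n>2^p$, one can take $N=p$. The bound $\hat\lambda\le24(1+\|\theta^*\|_1)\ell$ uses only the anchor $\bar\theta_0$ and remains valid. Alternatively, the whole theorem holds with $N=\lceil\log_2n\rceil$ after replacing $p^2$ by $p\max\{p,N\}$ in the definition of $q$.

### 3.2. Comparison to Other Algorithms

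One might hope to obtain Corollary 2 from a finer analysis of D-LSTD. This is impossible, even with an oracle regularizer.

**Proposition 3.** *There is a sequence of on-policy problems with $\gamma=0$, $p\le n$ and $n\to\infty$ such that, for a constant $c>0$ and with probability tending to one,*
$$\inf_{\lambda\ge0}\mathcal E(\theta_{d,\lambda})\ge c\,n^{-1/3}(\ln n)^{-4/3}.$$

*Proof.* Let $p=4^k$ and $n=2\lceil p^{3/2}\ln^2p\rceil$, so that $p/n$ has the stated order. Let $F$ be the $k$-th Kronecker power of
$$\begin{pmatrix}1&1&1&-1\\1&-1&1&1\\1&1&-1&1\\1&-1&-1&-1\end{pmatrix}.$$
Then $F^\top F=pI$, $Fe_1=\mathbf 1$, and the entries of $F\mathbf 1$ are $\pm\sqrt p$.

The states are $0,\dots,p$, and every row of $P$ equals $\mu$. State $0$ has $\mu(0)=\frac12$, $\phi(0)=e_1$ and $\xi_0=-\frac12$. Each state $s\ge1$ has $\mu(s)=\frac1{2p}$ and $\xi_s=\frac12$, and $\phi(s)$ is row $s$ of $F$. Set $\theta^*=\mathbf 1/(2\sqrt p)$ and $r(s)=\phi(s)^\top\theta^*+\xi_s\in[-1,1]$. Then $A=\operatorname{diag}(1,\frac12,\dots,\frac12)$ and $A\theta^*=b$.

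In this proof, $\tilde A$ and $\tilde b$ use all $n$ samples. Write the empirical frequency of state $s$ as $\mu(s)(1+x_s)$. Bernstein's inequality gives
$$\max_s|x_s|=O_P\big(\sqrt{p\ln p/n}\big),\qquad \frac1p\sum_{s\ge1}x_s=-x_0=O_P(n^{-1/2})=o_P(p/n).$$
Pearson's statistic $n\sum_s\mu(s)x_s^2$ has mean $p$ and variance at most $2p+\frac1n\sum_s\mu(s)^{-1}=O(p)$. Hence $\frac1p\sum_{s\ge1}x_s^2=(2+o_P(1))p/n$.

*The vector $\tilde A^{-1}\mathbf 1$ is positive.* Let $E=\tilde A-A$, whose operator norm is at most $\max_s|x_s|$. Let $g=A^{-1}\mathbf 1$, whose entries are at least $1$. We have
$$\tilde A^{-1}\mathbf 1=g-A^{-1}Eg+\tilde A^{-1}EA^{-1}Eg .$$
Since $|\phi(s)^\top g|\le3\sqrt p$, Hoeffding's inequality gives $\|Eg\|_\infty=O_P(\sqrt{p\ln p/n})=o_P(1)$. The last term has Euclidean norm $O_P(p^{3/2}\ln p/n)=o_P(1)$. So all entries of $\tilde A^{-1}\mathbf 1$ are positive with probability tending to one.

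*The unregularized solution is biased.* The vector $\Delta=\tilde A^{-1}\tilde b-\theta^*$ minimizes $\sum_s\mu(s)(1+x_s)(\xi_s-\phi(s)^\top\Delta)^2$. For fixed $\Delta_1$, the vector $F\Delta$ ranges over all vectors with average $\Delta_1$. Minimizing over these by the Cauchy–Schwarz inequality leaves
$$\tfrac12(1+x_0)\big(\tfrac12+\Delta_1\big)^2+\tfrac h2\big(\tfrac12-\Delta_1\big)^2,$$
where $h$ is the harmonic mean of $1+x_1,\dots,1+x_p$. The estimates above give $h=1-(2+o_P(1))p/n$. Thus
$$\Delta_1=\frac{h-1-x_0}{2(h+1+x_0)}=-\Big(\frac12+o_P(1)\Big)\frac pn .$$

*Regularization increases this bias.* Work on the event that $\tilde A^{-1}\mathbf 1$ is positive and $\Delta_1<-p/(4n)$. Suppose that a D-LSTD solution $\theta$ has $\mathcal E(\theta)<p/(4n)$. Then $\|\theta-\theta^*\|_\infty<p/(2n)<1/(2\sqrt p)$, so all entries of $\theta$ are positive. Therefore $\theta$ minimizes $\mathbf 1^\top\theta$ locally, and hence globally, on the feasible set
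$$\{\theta^*+\Delta-\tilde A^{-1}y:\|y\|_\infty\le\lambda\}.$$
As $\tilde A$ is symmetric and $\tilde A^{-1}\mathbf 1$ is positive, the minimum is at $y=\lambda\mathbf 1$. Then $(A\theta-b)_1=\theta_1-\theta_1^*\le\Delta_1<-p/(4n)$, a contradiction. □

On these problems AD-LSTD has residual $O_P(\sqrt{\ln n/n})$. The lower bound also applies to LASSO-TD, since a LASSO solution with positive entries satisfies $\tilde b-\tilde A\theta=\lambda\mathbf 1$ for some $\lambda\ge0$.

## 4. Discussion

### 4.1. From the Residual to the Value

If $A$ is invertible, then $|v^\top(\hat\theta-\theta^*)|\le\|A^{-\top}v\|_1\,\mathcal E(\hat\theta)$ for every $v$. For fixed $\rho<1$, the single estimate $\hat\theta$ therefore recovers all linear functionals with bounded $\|A^{-\top}v\|_1$ at the rate $\sqrt{\ln p/n}$, however dense $\theta^*$ is.

Geist et al. (2012) also consider the case where the span of the features is stable under the Bellman operator and $M_\mu=\mathbb E[\phi\phi^\top]$ is invertible. The Bellman residual of $\hat V_\theta$ at $s$ is then $\phi(s)^\top M_\mu^{-1}(b-A\theta)$. With their constant $L^\phi_\mu=\max_s\|M_\mu^{-1}\phi(s)\|_1$, Corollary 2 gives, for $\rho\le1$,
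$$\|V-\hat V_{\hat\theta}\|_\infty\le\frac{7C\,L_\mu^\phi\sqrt H\,\ell}{1-\gamma}.$$
This is their prediction bound with $\sqrt H$ in place of $\|\theta^*\|_1$.

For the mean squared error, neither stability nor $L_\mu^\phi$ is needed. Let $\rho<1$ and $\lambda\ge7C\sqrt H\ell$. On the event of Corollary 2, Eq. 1 and Hölder's inequality give
$$\|\hat V_{\theta_{a,\lambda}}-\hat V_{\theta^*}\|_\mu^2\le\frac{2\|\theta_{a,\lambda}-\theta^*\|_1\,\mathcal E(\theta_{a,\lambda})}{1-\rho}\le\frac{18(1+\|\theta^*\|_1)\,\lambda}{1-\rho}.$$

### 4.2. Choosing the Regularizer

By Theorem 1(a), every feasible $\lambda$ is a confidence bound on the true residual of its solution, even if $\lambda$ is selected after seeing the data. The default $\hat\lambda$ gives the smallest such bound and needs no cross-validation. The guarantee on the $\ell_1$-norm may require a larger value. On-policy, the explicit choice $\lambda=7C\ell/\sqrt{1-\gamma^2}$ gives the norm-free residual rate, the norm bound and the mean squared error bound together.

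## 5. Lower Bounds

In this section an estimator is any function of the $n$ transitions with values in $\mathbb R^p$. It may depend on the state space, the features and $\gamma$.

### 5.1. A Corrupted Two-State Chain

**Theorem 4.** *Let $\gamma\in[\frac12,1)$, $B\ge2$, $H_0=\min\{\frac1{1-\gamma},\frac B2\}$, $p\ge17$ and $n\ge H_0\ln p$. For every estimator $\check\theta$, there is an on-policy problem with invertible $A$ and $\|\theta^*\|_1\le B$ on which, with probability at least $\frac12$,*
$$\mathcal E(\check\theta)\ge\frac1{32}\sqrt{\frac{H_0\ln(p-1)}n}.$$

*Proof.* Let $\nu=1/(2H_0)$ and $\epsilon=\frac12\sqrt{H_0\ln(p-1)/n}$. Both are at most $\frac12$. A state is $(y,x_2,\dots,x_p)\in\{\pm1\}^p$, with reward $y$ and features $(y,yx_2,\dots,yx_p)$. In problem $J\in\{2,\dots,p\}$, the sign $y$ flips with probability $\nu(1+\epsilon x_J)$, and $x$ is redrawn uniformly and independently. The uniform distribution is stationary, and we take it as $\mu$.

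Let $h=1-\gamma+2\gamma\nu\in[1/H_0,2/H_0]$ and $\beta=2\gamma\nu\epsilon/h\in[\epsilon/4,\epsilon]$. Direct computation gives
$$(A\theta-b)_1=h\theta_1-1,\qquad (A\theta-b)_j=\theta_j+\beta h\theta_1\mathbb 1\{j=J\}\quad(j\ge2).$$
So $A$ is invertible and $\|\theta^*\|_1=1/h+\beta\le B$.

If $\mathcal E(\theta)<\epsilon/16$, then $h\theta_1>\frac12$. Hence $\theta_J<-\epsilon/16$, while $|\theta_j|<\epsilon/16$ for all other $j\ge2$. Such a $\theta$ identifies $J$.

The Kullback–Leibler divergence of one transition from its law under $\epsilon=0$ is at most the $\chi^2$-divergence, which is $\nu\epsilon^2/(1-\nu)\le\epsilon^2/H_0$. For uniform $J$, the mutual information between $J$ and the sample is thus at most $\frac14\ln(p-1)$. By Fano's inequality, identification fails with probability at least $\frac34-\frac{\ln2}{\ln(p-1)}\ge\frac12$. □

### 5.2. A Pathological Off-Policy Problem

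As soon as $\rho$ exceeds one by a fixed amount, the full factor $\|\theta^*\|_1$ is necessary, even when $\sigma(\theta^*)$ is bounded.

**Theorem 5.** *There is an absolute constant $p_0$ such that the following holds. Let $p\ge p_0$, $\gamma\in[\frac12,1)$, $\tau\in(0,1]$, $1\le B\le p^{1/8}$ and $n\ge B^2\ln p$. For every estimator $\check\theta$, there is a problem with invertible $A$, $\rho\le1+3\tau$, $\|\theta^*\|_1=B$ and $\sigma(\theta^*)\le\frac14$ on which, with probability at least $\frac14$,*
$$\mathcal E(\check\theta)>\frac{\tau B}{128}\sqrt{\frac{\ln p}n}.$$

*Proof.* Let $k=\lceil B^2\rceil$ and $\epsilon=\frac12\sqrt{\ln p/n}$. Choose $2k$ disjoint blocks in $\{2,\dots,p\}$, each of size $g=\lfloor(p-1)/(2k)\rfloor$. Let $a^1\in\mathbb R^p$ equal $\epsilon$ at one uniformly chosen position in each of the first $k$ blocks, and $0$ elsewhere. Define $a^2$ in the same way on the last $k$ blocks, all choices being independent. Set $a^3=a^1+a^2$. Each of these vectors $a$ has $\|a\|_2^2\le2k\epsilon^2\le1$.

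*The problem associated with $a$.* The sampled state is a uniform $w\in\{\pm1\}^{\{2,\dots,p\}}$, with features $\frac14(1,w)$ and reward $\tau B\epsilon/4$. It moves to a state $(w,x)$, where $x_2,\dots,x_p$ are independent signs, independent of $w$, with $\mathbb Ex_j=a_j$. This state has features $\frac1{4\gamma}(1,w-\tau x)$ and reward $0$. It moves to an absorbing state with zero features and zero reward. Then
$$A\theta-b=\tfrac\tau{16}\,(a^\top\theta-B\epsilon)\,e_1 .$$
The solution $\theta^*=B\epsilon\,a/\|a\|_2^2$ has $\|\theta^*\|_1=B$, $\|\theta^*\|_2\le1$ and $\sigma(\theta^*)\le\frac\tau4\|\theta^*\|_2\le\frac14$. Moreover, $16\,\mathbb E[\hat V_\theta(s)^2]=\|\theta\|_2^2$ and
$$16\gamma^2\,\mathbb E[\hat V_\theta(s')^2]=\|\theta\|_2^2-2\tau\theta_1a^\top\theta+\tau^2\,\mathbb E\Big(\sum_{j\ge2}x_j\theta_j\Big)^2\le(1+\tau+2\tau^2)\|\theta\|_2^2 .$$
Hence $\rho\le1+3\tau$.

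*Three incompatible requirements.* Let $\mathbb P_i$ be the joint law of $(a^1,a^2)$ and of a sample from problem $a^i$. Let $S_i$ be the event $|(a^i)^\top\check\theta-B\epsilon|\le B\epsilon/4$. Since $a^3=a^1+a^2$, these three events cannot all occur. So $\sum_i\mathbb P_3(S_i^c)\ge1$.

Compare the laws of $(a^1,\text{sample})$ under $\mathbb P_3$ and $\mathbb P_1$. They differ only in the $x$-coordinates of the last $k$ blocks, which are independent of the remaining variables and across blocks. For one block $\mathcal B$, the likelihood ratio is $\frac1g\sum_{j\in\mathcal B}\prod_{i\le n}(1+\epsilon x_{ij})$. Taking second moments gives
$$1+\chi^2=\Big(1+\frac{(1+\epsilon^2)^n-1}g\Big)^k\le\exp\big(kp^{1/4}/g\big)=1+O(p^{-1/4}).$$
Thus $\mathbb P_1(S_1^c)\ge\mathbb P_3(S_1^c)-O(p^{-1/8})$, and the same holds for index $2$. For $p\ge p_0$, some $i$ therefore has $\mathbb P_i(S_i^c)\ge0.3$. Consequently, for some fixed $a$, we have $\mathcal E(\check\theta)>\tau B\epsilon/64$ with probability at least $0.3$.

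*Making $A$ invertible.* Include from the outset $p$ additional states with features $e_1,\dots,e_p$, each leading to the absorbing state. So far they have had probability zero. For the fixed $a$ above, give them rewards $\theta_1^*,\dots,\theta_p^*$, and mix $\mu$ with their uniform distribution, with weight $\iota>0$.

The new matrix $(1-\iota)A+\frac\iota pI$ is invertible because $A$ is nilpotent. The solution is still $\theta^*$, and the bounds on $\rho$ and $\sigma(\theta^*)$ persist. As $\iota\to0$, the law of the sample converges in total variation and $\mathcal E$ converges pointwise. By Fatou's lemma, the failure probability is at least $\frac14$ for small enough $\iota$. □

These theorems complete Tab. 1. Consider all problems with $\|\theta^*\|_1\le B$ and $\rho\le\rho_0$, at confidence level $\delta=\frac15$. Let $p$ be large, $2\le B\le p^{1/8}$ and $\max\{2q,B^2\ln p\}\le n\le2^p$.

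For $\rho_0\in[\frac14,1]$, the minimax residual has order
$$\sqrt{\min\Big\{B,\frac1{1-\rho_0}\Big\}\frac{\ln p}n}.$$
The upper bound is Corollary 2. The lower bound is Theorem 4, with $\gamma=\sqrt{\rho_0}$ if $\rho_0<1$ and $\gamma=1-1/B$ if $\rho_0=1$. For each fixed $\rho_0>1$, Theorems 1 and 5 give the order $B\sqrt{\ln p/n}$.

## 6. Conclusion

On-policy, the LSTD equations can be solved to sup-norm accuracy $O(\sqrt{\ln p/((1-\gamma)n)})$ with no assumption of sparsity or conditioning. AD-LSTD attains this rate, while D-LSTD does not. The same estimator adapts to the distribution shift and is minimax optimal below, at and above the threshold $\rho=1$.

Several questions remain. Our constants are large, and we have not tested the algorithm numerically. The analysis assumes independent transitions, and the optimal dependence on the mixing time for a single trajectory is not addressed. Finally, our lower bounds do not settle the exact dependence on $\kappa$, or the rate when $\rho$ decreases to one as $n$ grows.
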